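# The exact minimax uniform risk for conditional functionals in convex models, attained by sums of artificial data points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform estimation of $\theta(x)=T(P_x)$, where $P_x$ is the conditional law of a possibly incomplete observation. The function $\theta$ is bounded and Hölder of known order $\beta$. Nothing else is assumed about how $P_x$ varies with $x$. The laws $P_x$ belong to a known dominated model which is either convex, with $T$ continuous along segments, or has a monotone likelihood ratio. The loss is the supremum norm on a cube around which the design density is continuous and positive.

We show that, whenever the minimax risk tends to zero, it is asymptotically equal to an explicit threshold defined by a Chernoff information between convex hulls. This holds in all these models when $\beta\le1$. It holds for every $\beta>0$ when $T$ is linear on a convex model, or when the information does not depend on the level of $\theta$. No differentiability, moment or asymptotic normality condition is imposed on the model. An estimator built from sums of artificial data points attains the threshold almost surely.

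For linear $T$ on a convex model, the classical rate is attainable if and only if a mean-preserving reconstruction with bounded variance exists, and the best variance bound determines the constant. We compute the constant for heavy tails, censoring with a known law, missing data and exponential errors.

**KEY WORDS:** Artificial data; Chernoff information; Exact minimax risk; Incomplete data; Nonparametric regression.

# 1 Introduction

When responses are censored or missing, a standard remedy is to replace each observation $Z$ by an artificial data point $\Gamma(Z)$ with the correct conditional mean, and then to smooth. Reconstructions of this type were proposed by Buckley and James (1979), Koul, Susarla and Van Ryzin (1981), Leurgans (1987) and Fan and Gijbels (1994). Heuchenne (2007) gives a general theory for them. Under moment and smoothness conditions, their kernel average with bandwidth $a_n$ converges uniformly and almost surely at the rate $(\log n/(na_n))^{1/2}$, even if the points depend on an index and on the place of estimation.

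All the reconstructions covered by that theorem share this rate. It therefore cannot tell which one is best, or whether reconstruction loses information. Nor does it say what to do when no reconstruction has enough moments. These questions concern the exact risk, which is the subject of this paper.

More precisely, let $(X_i,Z_i)$, $i=1,\dots,n$, be i.i.d., where $X_i\in\mathbb R^d$ has density $f_X$ and $Z_i$ contains everything else that is observed. Let $\mathcal P$ be a set of laws for $Z$, $T$ a real functional on $\mathcal P$, and $J\subset T(\mathcal P)$ a compact interval. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, put
$$|g|_\beta=\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{\beta-\ell}} .$$
The model $\mathcal M$ consists of all conditional laws $x\mapsto P_x\in\mathcal P$ for which $\theta(x)=T(P_x)$ takes values in $J$ and satisfies $|\theta|_\beta\le L$. We write $R_X=[0,1]^d$, $\|g\|=\sup_{R_X}|g|$ and $f_*=\min_{R_X}f_X$.

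For $0<s<1$, let $D_s(P,Q)=1-\int p^{1-s}q^s$, where $p,q$ are densities. With co denoting the convex hull, define for $a<b$ in $J$
$$H_s(a,b)=\inf\big\{D_s(P,Q):\ P\in\operatorname{co}\{T\le a\},\ Q\in\operatorname{co}\{T\ge b\}\big\},\tag{1.1}$$
and put $H_s(a,a)=0$ and $H_s(b,a)=H_{1-s}(a,b)$. Let $\mathcal G$ be the set of functions on $\mathbb R^d$ with $|g|_\beta\le1$ and $\sup|g|=g(0)=1$. For $0<r<|J|/2$ and $h=(r/L)^{1/\beta}$, set
$$\mathcal I(r)=h^d\inf_{t:\,t\pm r\in J}\ \inf_{g\in\mathcal G}\ \sup_{0<s<1}\int H_s\big(t-rg(u),\,t+rg(u)\big)\,du ,\tag{1.2}$$
$$r_n=\inf\big\{r:\ nf_*\,\mathcal I(r)\ge (d/\beta)\log(1/r)\big\}.\tag{1.3}$$
When $\beta\le1$, the infimum over $g$ is attained at $(1-|u|^\beta)_+$. Our main result is that, under assumptions (A1)–(A3) below and provided $\mathcal I>0$,
$$\inf_{\hat\theta_n}\ \sup_{\mathcal M}\ E\|\hat\theta_n-\theta\|=(1+o(1))\,r_n .$$

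The closest results are the exact uniform risks of Korostelev (1993) for Gaussian regression with $\beta\le1$ and of Donoho (1994) for white noise with any $\beta$. They were extended to densities by Korostelev and Nussbaum (1999), and to random designs by Bertin (2004) and Gaïffas (2007). These experiments are all locally Gaussian. For irregular, general or heavy-tailed errors, rates are given by Hall and Van Keilegom (2009), Zhao and Yang (2023) and Li and Neykov (2026). For one linear functional in a convex model, the risk is known up to constant factors (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Chernoff-type quantities govern estimation errors of fixed size in Korostelev and Spokoiny (1996) and Puhalskii and Spokoiny (1998). We know of no earlier exact uniform risk for general models without a Gaussian limit.

Several of our tools are classical. Tests between convex hulls, and estimators assembled from them, go back to Le Cam (1973) and Birgé (1983); we use the exponential form found in Juditsky and Nemirovski (2009). Randomizing a nuisance parameter on a fine partition is a device of Robins and Ritov (1997). The tilting in Lemma A.2 follows Shannon, Gallager and Berlekamp (1967).

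Section 2 gives examples and assumptions. Section 3 establishes the exact risk and its almost sure version. Section 4 determines when preservation of the mean loses nothing.

# 2 Examples and Assumptions

For $\kappa,A>0$, put $c_\kappa=\inf_{\mathcal G}\int|g|^\kappa$ and
$$\varrho_n(\kappa,A)=\left\{\frac{d\,L^{d/\beta}}{(\kappa\beta+d)\,A\,c_\kappa f_*}\ \frac{\log n}{n}\right\}^{\beta/(\kappa\beta+d)} .\tag{2.1}$$
If $\beta\le1$, then $c_\kappa=\int(1-|u|^\beta)_+^\kappa\,du$. The statements below hold for every $\beta>0$ and are verified in the appendix.

### Example 2.1 (Conditional mean and median for complete data)

Let $\mathcal P$ consist of all Lebesgue densities with $E|Y|^\gamma\le\mu$, where $1<\gamma\le2$. Let $T$ be the mean and let $0$ be interior to $J$. Then $r_n\sim\varrho_n(\kappa,A)$ with
$$\kappa=\frac{\gamma}{\gamma-1},\qquad A=(2-\gamma)^{1-\kappa/2}\,\gamma^{-\kappa/2}\,\mu^{-1/(\gamma-1)}\qquad(0^0=1).$$
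For $\gamma=2$ this is the risk of Gaussian regression with variance $\mu$.

If instead $T$ is the median and $\mathcal P$ consists of all densities on $[0,1]$ bounded below by $c\in(0,1)$, then $r_n\sim\varrho_n(2,2c^2)$.

### Example 2.2 (Right censored data with a known censoring law)

Let $Y$ have an arbitrary conditional density on $[0,1]$. We observe $Z=(Y\wedge C,\Delta)$, with $\Delta=I(Y\le C)$ and $C$ independent of $(X,Y)$. The function $\bar G(y)=P(C\ge y)$ is known, continuous, and positive on $[0,1)$. Take $J=[1/4,3/4]$.

For $\theta(x)=P(Y>y_0|x)$, with $0<y_0<1$, we have $r_n\sim\varrho_n(2,2\bar G(y_0))$. An optimal reconstruction in the sense of Section 4 is
$$\Gamma=\frac12+\Big\{I(Y>y_0)-\frac12\Big\}\frac{I(C\ge Y\wedge y_0)}{\bar G(Y\wedge y_0)} .\tag{2.2}$$
For the untruncated mean $\theta(x)=E[Y|x]$, the rate $(\log n/n)^{\beta/(2\beta+d)}$ is attainable if and only if $\sup_{0\le y<1}(1-y)^2/\bar G(y)<\infty$.

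### Example 2.3 (Responses missing at random)

Start from any model that satisfies (A1), (A2)(i) and (A3). Suppose that the response is missing at random and is observed with an unknown, merely measurable probability $\pi(x)\ge\pi_0>0$. Then the assumptions still hold and $H_s$ is multiplied by exactly $\pi_0$. The minimax risk is thus asymptotically that of $n\pi_0$ complete observations, and no imputation scheme can lower it.

### Example 2.4 (Gaussian and exponential errors)

Let $Z=\theta(X)+e$. If $e$ is $N(0,\sigma^2)$, then $r_n\sim\varrho_n(2,1/(2\sigma^2))$, which for $d=1$ is the constant of Korostelev and Donoho. If $e$ is standard exponential, then $r_n\sim\varrho_n(1,2)$, with $c_1$ replaced by $\inf_{\mathcal G}\max(\int g_+,\int g_-)$.

We work under the following assumptions.

**(A1)** (i) $f_X$ is continuous and positive on a neighbourhood of $R_X$.

(ii) $\mathcal P$ is dominated by a $\sigma$-finite measure $\nu$, and $J\subset T(\mathcal P)$ is a compact interval of positive length.

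**(A2)** One of the following holds.

(i) $\mathcal P$ is convex, and $\lambda\mapsto T((1-\lambda)P+\lambda Q)$ is continuous on $[0,1]$ for all $P,Q\in\mathcal P$.

(ii) $\mathcal P=\{P_t:t\in J\}$ is a family of laws on $\mathbb R$ with $T(P_t)=t$. Its densities are jointly measurable and satisfy $p_t(z)p_{t'}(z')\ge p_t(z')p_{t'}(z)$ for $t<t'$ and $z<z'$.

**(A3)** One of the following holds.

(i) $\beta\le1$.

(ii) Each $H_s$ is convex on $\{(a,b)\in J^2:a\le b\}$.

(iii) Each $H_s(a,b)$ depends only on $b-a$.

We call $T$ *linear* if it is affine along segments. Since $D_s$ is jointly convex, a linear functional on a convex model always satisfies (A2)(i) and (A3)(ii).

# 3 Exact strong uniform risk of sums of artificial data points

We proceed in three steps. We first construct artificial data points that separate two levels of $T$. We then sum them to compare candidate curves, which yields an estimator. Finally we show that no estimator does better.

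**Proposition 3.1** *Assume (A1)(ii). For $a<b$ in $J$, $0<s<1$ and $\zeta>0$, there is a bounded function $\Gamma=\Gamma_{a,b,s}$ such that*
$$\max\Big\{\sup_{T(P)\le a}E_Pe^{s\Gamma(Z)},\ \sup_{T(Q)\ge b}E_Qe^{-(1-s)\Gamma(Z)}\Big\}\le1-H_s(a,b)+\zeta .\tag{3.1}$$

In the next two propositions, $K$ and $r_0$ depend only on $\varepsilon,\beta,L,d,|J|$ and $f_X$. In particular they do not depend on $\mathcal P$ or $T$.

**Proposition 3.2** *Assume (A1), (A3), and let $0<\varepsilon<1$. There are $K,r_0>0$ such that, if $r<r_0$ and $nf_*\mathcal I(r)\ge(d/\beta)\log(1/r)$, then some $J$-valued estimator satisfies*
$$\sup_{\mathcal M}P\big(\|\hat\theta-\theta\|>(1+\varepsilon)r\big)\le Kr^{-d/\beta}\exp\{-(1-\varepsilon)nf_*\mathcal I(r)\}.$$
*It depends on the data only through the signs of finitely many sums of the points of Proposition 3.1.*

**Proposition 3.3** *Assume (A1), (A2), and let $0<\varepsilon<1$. There is $r_0>0$ such that, if $r<r_0$ and $nf_*\mathcal I(r)\le(1-\varepsilon)(d/\beta)\log(1/r)$, then every estimator satisfies*
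$$\sup_{\mathcal M}P\big(\|\hat\theta-\theta\|\ge(1-\varepsilon)r\big)\ge1-\varepsilon .$$

The function $\mathcal I$ is nondecreasing. If it vanishes somewhere, Proposition 3.3 shows that the minimax risk stays bounded away from zero. Otherwise we have the following result.

**Theorem 3.4** *Assume (A1)–(A3) and $\mathcal I(r)>0$ for all $r$. Then $r_n\to0$ and the following hold.*

*(i) There are estimators $\hat\theta_n$, built from sums of artificial data points, such that $\sup_{\mathcal M}E\|\hat\theta_n-\theta\|\le(1+o(1))r_n$ and, for every member of $\mathcal M$,*
$$\limsup_{n\to\infty}\|\hat\theta_n-\theta\|/r_n\le1\quad a.s.$$

*(ii) For every $\varepsilon>0$, $\ \inf_{\tilde\theta_n}\sup_{\mathcal M}P(\|\tilde\theta_n-\theta\|\ge(1-\varepsilon)r_n)\to1$. Hence the minimax risk is $(1+o(1))r_n$.*

*(iii) For every sequence of estimators $\tilde\theta_n$, there is one fixed member of $\mathcal M$ under which*
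$$\limsup_{n\to\infty}\|\tilde\theta_n-\theta\|/r_n\ge1\quad a.s.$$

**Remark 3.5 (weights)** The sums have the form $\sum_i\pm\Gamma_{a(X_i),b(X_i),\cdot}(Z_i)$, where $a$ and $b$ are step functions lying between two candidate curves. For Gaussian errors, $(b-a)\{z-(a+b)/2\}/\sigma^2$ satisfies (3.1), so the gap $b-a$ acts as a kernel weight. In general the transformation itself changes with the gap.

**Remark 3.6 (choice of $s$)** Fixing $s=1/2$ in (1.2) amounts to using the Hellinger distance. This lowers $\mathcal I$ by a factor of at most two. The factor two occurs asymptotically for exponential errors with $\beta\le1$.

**Remark 3.7 (scope)** The estimator uses $\beta$, $L$, $J$, $f_*$ and the model, and we make no claim about its computational cost. Assumption (A1)(i) excludes boundary effects. For $\beta>1$ we do not determine the exact risk when both (A3)(ii) and (A3)(iii) fail. We also do not treat models in which the nuisance parameters are assumed smooth in $x$, as Heuchenne (2007) does for general score functions and for unknown covariate-dependent censoring.

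# 4 Optimality of the preservation of means

We first record when the threshold has the form (2.1). Put
$$\omega(u)=\inf_{t:\,t\pm u\in J}H_{1/2}(t-u,t+u).$$

**Proposition 4.1** *Let $A,\kappa>0$ and suppose that $\omega(u)\ge(A-o(1))u^\kappa$ as $u\to0$. Suppose also that, for every $\varepsilon>0$, some interior point $t$ of $J$ satisfies $\sup_sH_s(t-u,t+u)\le(A+\varepsilon)u^\kappa$ for all small $u>0$. Then $\mathcal I(r)\sim Ac_\kappa r^\kappa h^d$ and $r_n\sim\varrho_n(\kappa,A)$.*

Let $\mathcal P_J=\{P\in\mathcal P:T(P)\in J\}$. Call $\Gamma$ *mean-preserving* if $E_P\Gamma(Z)=T(P)$ for all $P\in\mathcal P_J$. Define
$$V=\inf_{\Gamma\text{ mean-preserving}}\ \sup_{P\in\mathcal P_J}\operatorname{Var}_P\Gamma(Z),$$
with $V=\infty$ if there is no such $\Gamma$.

**Theorem 4.2** *Assume (A1), that $\mathcal P$ is convex and that $T$ is linear. Let $\beta>0$ be arbitrary. Then*
$$V=\sup_{P\ne Q\in\mathcal P_J}\ \frac{\{T(Q)-T(P)\}^2}{2\int(p-q)^2/(p+q)} .\tag{4.1}$$

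*(i) If $V<\infty$, the infimum defining $V$ is attained, and Theorem 3.4 holds with $r_n\sim\varrho_n(2,1/(2V))$.*

*(ii) If $V=\infty$, the minimax risk divided by $(\log n/n)^{\beta/(2\beta+d)}$ tends to infinity.*

**Remark 4.3 (interpretation)** When $V<\infty$, the incomplete data have the same asymptotic uniform risk as complete Gaussian data with the variance of the best reconstruction. When $V=\infty$ and $\mathcal I>0$, Theorem 3.4 still gives the exact risk, and condition (3.1) takes the place of mean preservation. Identity (4.1) is a minimax version of the duality of Barankin (1949); see also Polyanskiy and Wu (2019).

# Appendix : Proofs of main results

The letter $K$ denotes constants that do not depend on $r$, $n$, $\mathcal P$ or $T$. We use the minimax theorem of Fan (1953): if $F(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.

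Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. We need four elementary facts about Hölder functions.

**(F1)** On a fixed ball, a function with $|g|_\beta\le1$ is a polynomial of degree at most $\ell$ plus a remainder from a fixed compact set. Hence a bound on $|g|$ bounds the derivatives of order at most $\ell$. Moreover, among such functions bounded by $m\ge1$, an $\eta$-separated set for the supremum norm has at most $K_\eta m^{N_0}$ elements, where $N_0$ is the dimension of the polynomial space.

**(F2)** If $|g|_\beta\le1$ and $|g|\le2$ on at least half of a ball of fixed radius, then $|g|\le K$ on that ball. This follows from (F1), because the polynomials of norm one form a compact set and none vanishes on a set of positive measure.

**(F3)** By Leibniz' rule and (F1), $|\chi(\cdot/\rho)g|_\beta\le1+o(1)$ as $\rho\to\infty$, uniformly over uniformly bounded $g$ with $|g|_\beta\le1$.

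**(F4)** Suppose $|g_j|_\beta\le L'$ and that the support of $g_j$ is at distance $\delta_j>0$ from the other supports. If $\sup|\partial^\alpha g_j|\le L'\delta_j^{\beta-\ell}/2$ for $|\alpha|=\ell$, then every finite sum of the $g_j$ has seminorm at most $L'$.

For large $\rho_0$, the function $\chi(\cdot/\rho_0)$ belongs to $\mathcal G$. Let $v_0$ be the volume of its support.

The quantity $H_s(a,b)$ increases with the interval $[a,b]$. Since $D_s$ is nonnegative and concave in $s$, we also have $H_s\le2H_{1/2}$. Therefore
$$\mathcal I(\lambda r)\ge\lambda^{d/\beta}\mathcal I(r)\quad(\lambda\ge1),\qquad \mathcal I(r)\le2v_0h^d\omega(r)\le2v_0h^d.\tag{A.1}$$
Let $N_\lambda=(1-\lambda)P+\lambda Q$ and $\lambda\le\lambda'$. The pair $(N_\lambda,N_{\lambda'})$ is a convex combination of $(P,Q)$, $(P,P)$ and $(Q,Q)$. Hence
$$D_s(N_\lambda,N_{\lambda'})\le D_s(P,Q).\tag{A.2}$$

The first lemma realizes the distance (1.1) by mixtures of laws with prescribed values of $T$.

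**Lemma A.1** *Assume (A2). Let $a<b$ in $J$, $P\in\operatorname{co}\{T\le a\}$ and $Q\in\operatorname{co}\{T\ge b\}$. There are laws $M_{t,\xi}\in\mathcal P$, measurable in $(t,\xi)\in[a,b]\times[0,1]$, with $T(M_{t,\xi})=t$, whose averages $M_t=\int_0^1M_{t,\xi}\,d\xi$ satisfy $D_s(M_t,M_{t'})\le D_s(P,Q)$ for all $t\le t'$ and all $s$.*

**Proof.** Assume (A2)(i). Let $\lambda(t)$ be the smallest $\lambda$ with $T(N_\lambda)\ge t$, or $1$ if there is none. Put $M_t=N_{\lambda(t)}$. As $\lambda(t)$ is nondecreasing, (A.2) gives the inequality. If $T(M_t)=t$, take $M_{t,\xi}=M_t$. Otherwise, either $M_t=P$ and $T(P)>t$, or $M_t=Q$ and $T(Q)<t$.

Consider the first case; the second is symmetric. Write $P=\sum_i\alpha_iP_i$ with $\alpha_i>0$ and $T(P_i)\le a$. Let $k_i\in(0,1]$ be the smallest $k$ with $T(P+k(P_i-P))\le t$, and put $P_i'=P+k_i(P_i-P)$. By continuity $T(P_i')=t$. Also $\sum_i(\alpha_i/k_i)(P_i'-P)=0$, so $P$ is a mixture of the $P_i'$. Let $\xi$ select a component of this mixture. The construction is measurable because $\lambda$ and the $k_i$ are monotone in $t$.

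Under (A2)(ii), take $M_{t,\xi}=P_t$. The ratio $p_{t'}/p_t$ has a nondecreasing version $\Lambda$ with values in $[0,\infty]$, and the family is stochastically increasing. Thus $E_P\Lambda^s$ and $E_Q\Lambda^{s-1}$ are both at most $1-D_s(P_t,P_{t'})$. Hölder's inequality gives
$$1-D_s(P,Q)\le(E_P\Lambda^s)^{1-s}(E_Q\Lambda^{s-1})^s\le1-D_s(P_t,P_{t'}).\qquad\square$$

The second lemma shows that Chernoff's bound has the right exponent uniformly over all Poisson experiments. It replaces asymptotic normality.

**Lemma A.2** *For every $\delta>0$ there is $K_\delta$ with the following property. Let $\Pi_p,\Pi_q$ be the laws of Poisson processes with integrable intensities $p,q$. If*
$$\psi(s)=\int\{(1-s)p+sq-p^{1-s}q^s\}\le c\quad\text{for all }s\in(0,1),$$
*then $\int d\Pi_p\wedge d\Pi_q\ge\exp\{-(1+\delta)c-K_\delta\}$.*

**Proof.** Put $\phi(u)=u\log u-u+1$ and $\mathrm{KL}(w|p)=\int p\,\phi(w/p)$. Let $s$ maximize $\psi(s)+\log\{s(1-s)\}$, so that $\psi'(s)=1/(1-s)-1/s$. For $w=p^{1-s}q^s$, differentiation gives
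$$\mathrm{KL}(w|p)=\psi(s)-s\psi'(s),\qquad \mathrm{KL}(w|q)=\psi(s)+(1-s)\psi'(s).$$
Both are at most $c'=c+1$.

We now remove the large likelihood ratios. For $m>e$, let $B=\{w>m\min(p,q)\}$ and $\tilde w=wI_{B^c}$. Since $p\,\phi(w/p)\ge w\{\log(w/p)-1\}$, and likewise for $q$, we have $\int_Bw\le2c'/(\log m-1)$. Choose $k$ such that $1\le(1+\delta)\phi(u)+ku$ for all $u\ge0$. Then
$$\mathrm{KL}(\tilde w|p)=\int_{B^c}p\,\phi(w/p)+\int_Bp\le(1+\delta)c'+k\int_Bw\le(1+2\delta)c'$$
for some $m$ depending only on $\delta$. The same bound holds for $q$.

Under $\Pi_{\tilde w}$, the variable $L_p=\log(d\Pi_{\tilde w}/d\Pi_p)$ has mean $\mathrm{KL}(\tilde w|p)$ and variance $\int\tilde w\log^2(\tilde w/p)$. This variance is at most $k'c'$, with $k'$ depending only on $\delta$, because $u\log^2u/\phi(u)$ is bounded on $[0,m]$. The same holds for $L_q$. By Jensen's inequality,
$$\int d\Pi_p\wedge d\Pi_q\ge E_{\tilde w}e^{-\max(L_p,L_q)}\ge\exp\{-(1+2\delta)c'-2\sqrt{k'c'}\}.$$
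Use $2\sqrt{k'c'}\le\delta c'+k'/\delta$ and replace $\delta$ by $\delta/3$. $\square$

The third lemma shows that (1.2) is stable under localization and discretization. Call a family of functions $F_s:\mathbb R\to[0,\infty)$ *admissible* if $F_s(0)=0$, $F_s$ is nondecreasing on $[0,\infty)$, $F_s(-v)=F_{1-s}(v)$ and $F_s\le2F_{1/2}$. Write $g^{[\eta]}=\operatorname{sign}(g)(|g|-2\eta)_+$.

**Lemma A.3** *For $0<\varepsilon<1$ there are $R,\eta>0$, depending only on $\varepsilon,\beta,d$, such that*
$$\sup_s\int_{|u|\le R}F_s(g^{[\eta]})\ \ge\ (1-\varepsilon)\inf_{f\in\mathcal G}\sup_s\int F_s(f)$$
*for every admissible family and every $g$ with $|g|_\beta\le1$ and $|g(0)|\ge1+\varepsilon$.*

**Proof.** Suppose that this fails for some $F^j$ and $g_j$, with $R_j\to\infty$ and $\eta_j\to0$. Denote the left side by $S_j$ and the infimum by $C_j$, so that $S_j<(1-\varepsilon)C_j$. As $C_j\le2v_0F^j_{1/2}(1)$, we may normalize so that $F^j_{1/2}(1)=1$.

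For large $j$, the set $\{|u|\le R_j:|g_j|\ge2\}$ then has volume at most $S_j\le2v_0$. Applying (F2) on balls of volume $4v_0$ gives $|g_j|\le K$ on $\{|u|\le R_j-K\}$. Along a subsequence, $g_j$ therefore converges locally uniformly to a bounded $g$ with $|g|_\beta\le1$ and $|g(0)|\ge1+\varepsilon$. In particular $\liminf S_j>0$.

By (F3), choose $\rho$ such that $\tilde g=\chi(\cdot/\rho)g/(1+\varepsilon)$ has $|\tilde g|_\beta\le1$. Let $\lambda=\max|\tilde g|\ge1$ be attained at $u_0$. One of the functions $\pm\lambda^{-1}\tilde g(u_0+\lambda^{1/\beta}\cdot)$ belongs to $\mathcal G$. Hence $C_j\le\sup_s\int F^j_s(\tilde g)$.

Fix $\tau\in(0,1)$. For large $j$, on $\{|u|\le\rho,\ |g|\ge\tau\}$ the function $g_j^{[\eta_j]}$ has the sign of $g$ and modulus at least $|\tilde g|$. Consequently
$$C_j\le S_j+2\operatorname{vol}\{|u|\le\rho:\ 0<|g|<\tau\}.$$
This volume tends to zero with $\tau$. So $C_j\le(1+\varepsilon)S_j<C_j$ for large $j$, a contradiction. $\square$

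**Proof of Proposition 3.1.** Consider
$$F(\Gamma;P,Q)=(1-s)E_Pe^{s\Gamma}+sE_Qe^{-(1-s)\Gamma}$$
for $(P,Q)$ as in (1.1) and $\Gamma$ in the weak* compact ball $\{|\Gamma|\le m\}$ of $L^\infty(\nu)$. It is affine in $(P,Q)$. In $\Gamma$ it is convex and weak* lower semicontinuous, being the supremum of its tangent planes.

For given $(P,Q)$, taking $\Gamma=\log(q/p)$ clipped to $[-m,m]$ gives
$$F\le1-D_s(P,Q)+e^{-sm}+e^{-(1-s)m}.$$
For large $m$, the minimax theorem yields one $\Gamma$ with $(1-s)A_0+sA_1\le1-H_s(a,b)+\zeta$, where $A_0,A_1$ are the two suprema in (3.1). Adding $\log(A_1/A_0)$ to $\Gamma$ turns both suprema into $A_0^{1-s}A_1^s$, which is at most $(1-s)A_0+sA_1$. $\square$

**Proof of Proposition 3.2.** It suffices to take $\varepsilon\le1/3$ and prove the bound with $1+4\varepsilon$ and $(1-\varepsilon)^3$ in place of $1+\varepsilon$ and $1-\varepsilon$. Take $R\ge1$ and $\eta\le\varepsilon/2$ as in Lemma A.3. The lemma remains true if $R$ is enlarged.

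Cover $R_X$ by at most $Kh^{-d}$ disjoint cubes of side $h$, each meeting $R_X$. We define the estimator on one such cube $B$. Let $W$ be the concentric ball of radius $(R+\sqrt d)h$. For small $r$ we have $f_X\ge(1-\varepsilon)f_*$ on $W$. Let $\Theta$ be the set of $J$-valued functions with $|\theta|_\beta\le L$, and let $\mathcal N$ be a maximal $\eta r$-separated subset of $\Theta$ for the supremum norm on $W$. By (F1), $|\mathcal N|\le Kr^{-N_0}$.

*Comparing two curves.* For each pair in $\mathcal N$, fix an order $(\theta_1,\theta_2)$. Let $a(x)$ be $\min(\theta_1,\theta_2)(x)+\eta r$ rounded up to a multiple of $\eta r$. Let $b(x)$ be $\max(\theta_1,\theta_2)(x)-\eta r$ rounded down in the same way. Put $g=(\theta_2-\theta_1)/2$, so that $|g|_\beta\le L$ and
$$(b-a)/2\ge|g|-2\eta r .\tag{A.3}$$
Let $W_\pm=\{x\in W:a<b,\ \pm g>0\}$ and
$$\mathcal E=\sup_s\Big\{\int_{W_+}H_s(a,b)\,dx+\int_{W_-}H_{1-s}(a,b)\,dx\Big\}.$$
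Choose $s$ achieving at least $(1-\varepsilon)\mathcal E$. With $\zeta=1/n$ in Proposition 3.1, set
$$S=\sum_{X_i\in W_+}\Gamma_{a(X_i),b(X_i),s}(Z_i)-\sum_{X_i\in W_-}\Gamma_{a(X_i),b(X_i),1-s}(Z_i).$$
Declare $\theta_1$ the winner if $S<0$, and $\theta_2$ otherwise.

Suppose that the true $\theta$ is within $\eta r$ of one of the two curves on $W$. Apply Markov's inequality and (3.1) to $e^{sS}$ if that curve is $\theta_1$, and to $e^{-(1-s)S}$ if it is $\theta_2$. That curve loses with probability at most
$$\exp\{1-(1-\varepsilon)^2nf_*\mathcal E\}.\tag{A.4}$$

*The estimator.* Call two curves *rivals* if $|g(x_1)|>(1+3\varepsilon)r$ for some $x_1\in B$. Let $\mathcal U$ be the set of curves in $\mathcal N$ that beat all their rivals. On $B$, let $\hat\theta$ be the average of the pointwise maximum and minimum of $\mathcal U$. If $\mathcal U$ is empty, let $\hat\theta$ be the centre $t_J$ of $J$.

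No two members of $\mathcal U$ are rivals. Let $\theta^*\in\mathcal N$ be within $\eta r$ of $\theta$ on $W$. If $\theta^*\in\mathcal U$, it follows that $|\hat\theta-\theta|\le(1+4\varepsilon)r$ on $B$. It remains to bound $\mathcal E$ for the rivals of $\theta^*$.

*Far rivals.* Suppose $|g|>2r$ on more than half of $W$. By (A.3) and (A.1),
$$\mathcal E\ge\omega(r)\operatorname{vol}(W)/2\ge A_R\,\mathcal I(r),\qquad A_R=\operatorname{vol}(W)/(4v_0h^d).$$
We can make $A_R$ as large as we wish by enlarging $R$.

*Near rivals.* For the other rivals, (F2) gives $|g|\le K_1r$ on $W$, with $K_1\ge1$. By (F1) there are at most $K$ of them. We claim that $\mathcal E\ge(1-\varepsilon)\mathcal I(r)$.

If $\beta\le1$, let $t=\{\theta_1(x_1)+\theta_2(x_1)\}/2$ and $k(x)=r-L|x-x_1|^\beta$. Where $k>0$, the function $g$ has constant sign, and the Hölder condition gives $a\le t-k$ and $b\ge t+k$. Hence $\mathcal E\ge\mathcal I(r)$.

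If $\beta>1$, the members of $\Theta$ share a Lipschitz constant. For small $r$, the midpoint $t(x)=\{a(x)+b(x)\}/2$ thus stays within $\varepsilon|J|/2$ of $t_1=\theta_1(x_1)$ on $W$. Put
$$t'=(1-\varepsilon)t_1+\varepsilon t_J,\qquad c(x)=t_J+(1-\varepsilon)\{t_1-t(x)\}/\varepsilon\in J .$$
Then $(1-\varepsilon)t(x)+\varepsilon c(x)=t'$, and $t'\pm K_1r\in J$ for small $r$. With $v=(b-a)/2$, we obtain on $W_+\cup W_-$
$$H_s(a,b)\ge H_s\big(t'-(1-\varepsilon)v,\ t'+(1-\varepsilon)v\big).$$
Under (A3)(ii) this follows from convexity and $H_s(c,c)=0$. Under (A3)(iii) it follows from monotonicity.

Now apply Lemma A.3 to $F_s(v)=H_s(t'-rv,t'+rv)$, with $v$ clipped to $[-K_1,K_1]$, and to the function $(1-\varepsilon)g(x_1+hu)/r$. The modulus of this function at $0$ is at least $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$. Together with (A.3), the lemma proves the claim.

*Conclusion.* By (A.4),
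$$P(\theta^*\notin\mathcal U)\le Ke^{-(1-\varepsilon)^3nf_*\mathcal I(r)}+Kr^{-N_0}e^{-(1-\varepsilon)^2A_Rnf_*\mathcal I(r)} .$$
Since $nf_*\mathcal I(r)\ge(d/\beta)\log(1/r)$, the first term absorbs the second if $R$ was chosen large enough. Summing over the cubes completes the proof. $\square$

**Proof of Proposition 3.3.** Choose $\delta>0$ with $(1+\delta)^3(1-\varepsilon)\le1-\varepsilon/2$, and a cube $B\subset R_X$ on which $f_X\le(1+\delta)f_*$. By (A.1), for small $r$ the hypothesis also holds at sample size $\lceil h^{-d}\rceil$. So we may assume $n\ge h^{-d}$.

*The curves.* Take $t$ and $g\in\mathcal G$ for which the expression in (1.2) is at most $\mathcal I(r)+1/n$. By (F3), there is $\rho$, not depending on $g$, such that $\tilde g=(1-\varepsilon)\chi(\cdot/\rho)g$ satisfies $|\tilde g|_\beta\le1-\varepsilon/2$. By (F4), we can place $m\ge h^{-d}/K$ disjoint balls of radius $\rho h$ in $B$, with centres $x_j$, such that every function
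$$\theta_\sigma(x)=t+r\sum_{j=1}^m\sigma_j\,\tilde g\Big(\frac{x-x_j}h\Big),\qquad\sigma\in\{-1,1\}^m,$$
is $J$-valued and has $|\theta_\sigma|_\beta\le(1-\varepsilon/2)L$. An estimator with error less than $(1-\varepsilon)r$ at all the $x_j$ recovers $\sigma$.

*The laws.* For $k\ge0$, put $w_k=(1-\varepsilon)^k$ and
$$U_k^\pm=\{|u|\le\rho:\ w_k\le\pm g(u)<w_k/(1-\varepsilon)\}.$$
On these sets $|\tilde g|\le w_k\le|g|$. To each of them attach a pair $(P_k^\pm,Q_k^\pm)$ as in (1.1), with $(a,b)=(t-rw_k,t+rw_k)$, and set
$$\Phi(s)=\sum_k\big\{\operatorname{vol}(U_k^+)D_s(P_k^+,Q_k^+)+\operatorname{vol}(U_k^-)D_s(Q_k^-,P_k^-)\big\}.$$
This is convex in the pairs and extends to a continuous concave function of $s\in[0,1]$. Its infimum over the pairs is concave in $s$, and so has the same supremum on $[0,1]$ as on $(0,1)$. By the minimax theorem and the monotonicity of $H_s$, the pairs can be chosen so that
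$$h^d\sup_s\Phi(s)\le\mathcal I(r)+2/n .\tag{A.5}$$

If $(x-x_j)/h\in U_k^\pm$, let $P_x^{\sigma,\xi}=M_{\theta_\sigma(x),\xi}$ be given by Lemma A.1 for the corresponding pair. At all other points $\theta_\sigma(x)=t$, and we use one fixed law with $T=t$. Put $\bar P_x^\sigma=\int_0^1P_x^{\sigma,\xi}d\xi$.

Partition $\mathbb R^d$ into small cubes, and draw independent uniform values of $\xi$, one for each cube. The resulting conditional law $x\mapsto P_x^{\sigma,\xi(x)}$ belongs to $\mathcal M$. Given design points in distinct small cubes, the responses, averaged over the draws, are independent with laws $\bar P^\sigma_{X_i}$. Take the partition so fine that two design points share a cube with probability at most $\varepsilon/3$.

*Recovering the signs.* Let $\sigma$ be uniform, and consider data generated from $\bar P^\sigma$. Replace $n$ by a Poisson number of observations with mean $(1+\delta)n$. For small $r$, this number is below $n$ with probability at most $\varepsilon/3$.

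The observations in the $m$ balls now form independent Poisson processes, and the $j$th depends only on $\sigma_j$. By Lemma A.1 and (A.5), its two possible intensities satisfy $\psi\le(1+\delta)^2f_*\{n\mathcal I(r)+2\}$. By Lemma A.2, the Bayes error for $\sigma_j$ is at least $K^{-1}r^{(1-\varepsilon/2)d/\beta}$. The probability of recovering all the signs is therefore at most
$$\big(1-K^{-1}r^{(1-\varepsilon/2)d/\beta}\big)^m\le\exp\{-r^{-\varepsilon d/(2\beta)}/K\}\le\varepsilon/3$$
for small $r$. Hence the failure probability, averaged over $\sigma$ and the draws of $\xi$, is at least $1-\varepsilon$. This bound holds whatever fixed conditional law is used outside $B$. $\square$

**Proof of Theorem 3.4.** By (A.1) and the positivity of $\mathcal I$, we have $0<r_n\to0$. Also by (A.1), for each fixed $\lambda>1$ the ratio
$$\frac{nf_*\mathcal I(r)}{(d/\beta)\log(1/r)}\tag{A.6}$$
is at least some constant greater than one for $\lambda r_n\le r<\min(1,|J|/2)$, and at most some constant less than one for $r\le r_n/\lambda$. Together with Proposition 3.3, this proves the limit in (ii).

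(i) Let $\rho_k=e^{-\sqrt k}$ and $1/3\ge\varepsilon_k\downarrow0$. For large $k$, let $n_k$ be the smallest $n$ for which (A.6) at $r=\rho_k$ is at least $1+3\varepsilon_k$. Apply Proposition 3.2 with $\varepsilon=\varepsilon_k$ to the first $n_k$ observations. The error exceeds $(1+\varepsilon_k)\rho_k$ with probability at most $K(\varepsilon_k)\rho_k^{\varepsilon_kd/\beta}$. If $\varepsilon_k$ decreases slowly enough, the proposition applies for all large $k$ and this probability is at most $k^{-2}$.

Apply the proposition again with $\varepsilon=1/2$ and $r=\lambda_0\rho_k$. By (A.1), for a large constant $\lambda_0$, this gives a coarse estimator whose error exceeds $2\lambda_0\rho_k$ with probability at most $\rho_k^2$. Clip the first estimator to the band of half-width $2\lambda_0\rho_k$ around the coarse one, and call the result $\hat\theta^{(k)}$. Uniformly over $\mathcal M$,
$$P\big(\|\hat\theta^{(k)}-\theta\|>(1+\varepsilon_k)\rho_k\big)\le k^{-2}+\rho_k^2,$$
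$$E\|\hat\theta^{(k)}-\theta\|\le(1+\varepsilon_k+4\lambda_0k^{-2})\rho_k+|J|\rho_k^2 .$$

Let $\hat\theta_n=\hat\theta^{(k(n))}$, where $k(n)$ is the largest $k$ with $n_k\le n$. Since $\rho_{k+1}/\rho_k\to1$, the property of (A.6) gives $\rho_{k(n)}\le(1+o(1))r_n$. The two bounds and the Borel–Cantelli lemma prove (i).

(iii) Let $\varepsilon_k=2^{-k-1}$. Choose cubes $B_k\subset R_X$ approaching a minimizer of $f_X$, such that $B_k$ can serve in the proof of Proposition 3.3 with $\varepsilon=\varepsilon_k$. Choose them so that there are smooth compactly supported functions $0\le\chi_k\le1$, equal to one on $B_k$, each supported at a positive distance from all the other supports.

Because $\mathcal I(r)>0$, the sample sizes allowed in Proposition 3.3 are bounded in terms of $r$. The level $t$ in its proof can therefore be chosen to depend on $r$ only. Take a sequence of values $r\to0$ along which these levels converge to some $t_*\in J$.

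From this sequence select rapidly decreasing values $r^{(k)}$, with levels $t_k$. Let $n_k$ now be the largest sample size allowed by Proposition 3.3 for $(\varepsilon_k,r^{(k)})$. By (A.1), $n_k\to\infty$ and $r_{n_k}\le(1+o(1))r^{(k)}$.

Carry out the random construction of that proof independently in each $B_k$, adding the bumps to the baseline $t_*+\sum_k(t_k-t_*)\chi_k$. If $r^{(k)}$ decreases fast enough, the $k$th baseline term has seminorm at most $\varepsilon_kL/2$, the series converges with its derivatives up to order $\ell$, and (F4) gives $|\theta|_\beta\le L$. Outside the cubes use the laws $M_{\theta(x),0}$ of Lemma A.1 with $[a,b]=J$.

This defines a prior on $\mathcal M$. Under it, $\|\tilde\theta_{n_k}-\theta\|\ge(1-\varepsilon_k)r^{(k)}$ with probability at least $1-\varepsilon_k$. By the Borel–Cantelli lemma, this holds for all large $k$ almost surely. Fubini's theorem then provides a fixed member of $\mathcal M$ with the required property. $\square$

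**Proof of Proposition 4.1.** Recall that $|g|\le1$ on $\mathcal G$. Taking $s=1/2$ in (1.2) gives $\mathcal I(r)\ge(A-o(1))c_\kappa r^\kappa h^d$. Taking the level $t$ of the hypothesis gives the matching upper bound. By (F1), $0<c_\kappa<\infty$. Solving (1.3) yields (2.1). $\square$

**Proof of Theorem 4.2.** Let $V'$ be the right side of (4.1). For a pair $P,Q$, write $M=(P+Q)/2$, $\tau=(q-p)/(q+p)$ and $u=\{T(Q)-T(P)\}/2$. Then $V'=\sup u^2/E_M\tau^2$, and
$$D_{1/2}(P,Q)=E_M\big(1-\sqrt{1-\tau^2}\big)\ge\tfrac12E_M\tau^2 .\tag{A.7}$$

*The constant.* By linearity and (A.2), the infimum in (1.1) may be restricted to $T(P)=a$ and $T(Q)=b$. Hence $\omega(u)\ge u^2/(2V')$. Conversely, for $0<\lambda\le1$ the laws $(1\mp\lambda\tau)M$ belong to $\mathcal P_J$ and have $T=T(M)\mp\lambda u$. By Taylor's formula their divergence $D_s$ is at most $\{1/2+O(\lambda)\}\lambda^2E_M\tau^2$, uniformly in $s$.

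If $V'<\infty$, Proposition 4.1 thus applies with $\kappa=2$ and $A=1/(2V')$. If $V'=\infty$, we get $\mathcal I(r)=o(r^{2+d/\beta})$, and Proposition 3.3 gives the conclusion of (ii). It remains to prove that $V=V'$ and that the infimum is attained.

*The duality.* If $\Gamma$ is mean-preserving, then $u=E_M[\tau\{\Gamma-T(M)\}]$. The Cauchy–Schwarz inequality gives $V'\le V$.

Suppose $V'<\infty$. Let $F\subset\mathcal P_J$ be finite, and let $\mathcal L$ be the set of bounded functions that preserve the mean on $\operatorname{co}F$. Let $M$ be relatively interior to $\operatorname{co}F$. Applying the definition of $V'$ to pairs centred at $M$ shows that
$$d(M_1-M_2)/dM\ \longmapsto\ T(M_1)-T(M_2),\qquad M_1,M_2\in\operatorname{co}F,$$
extends to a linear form of norm at most $\sqrt{V'}$ on a finite-dimensional space of bounded centred functions in $L^2(M)$. Its Riesz representer plus $T(M)$ belongs to $\mathcal L$ and has variance at most $V'$ under $M$.

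The concave function $M\mapsto\inf_{\mathcal L}\operatorname{Var}_M\Gamma$ is therefore at most $V'$ on all of $\operatorname{co}F$. By the minimax theorem, some $\Gamma_F\in\mathcal L$ has variance at most $V'+1/|F|$ throughout $\operatorname{co}F$.

Take an ultrafilter on the finite sets $F$ that refines the order by inclusion. Along it, for each $P\in\mathcal P_J$, $\Gamma_F$ converges weakly in $L^2(P)$ to some $\Gamma^P$ with mean $T(P)$ and variance at most $V'$. Comparison with the limit for $(P+Q)/2$ shows that $\Gamma^P=\Gamma^Q$ a.e. on $\{pq>0\}$. A dominated family contains a countable subfamily with the same null sets (Halmos and Savage, 1949). Pasting the $\Gamma^P$ along such a subfamily gives one function that equals $\Gamma^P$ $P$-a.s. for every $P$. It is mean-preserving, with variance at most $V'$. $\square$

**Verification of Example 2.1.** For the mean, Hölder's inequality gives $|u|\le\mu^{1/\gamma}(E_M|\tau|^\kappa)^{1/\kappa}$ in the notation of (A.7). Moreover
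$$\inf_{0<\tau\le1}\frac{1-\sqrt{1-\tau^2}}{\tau^\kappa}=(2-\gamma)^{1-\kappa/2}\gamma^{-\kappa/2}.$$
The infimum is attained at $\tau^2=\gamma(2-\gamma)$ if $\gamma<2$, and approached as $\tau\to0$ if $\gamma=2$. Hence $\omega(u)\ge Au^\kappa$.

Conversely, fix $\tau$ and $\mu'<\mu$. Let $Q$ put masses $w(1\pm\tau)/2$ at $\pm y$ and the rest at $0$, where $wy^\gamma=\mu'$ and $w\tau y=u$. This is possible for small $u$. Let $P$ be the mirror image of $Q$. By symmetry and concavity in $s$,
$$\sup_sD_s(P,Q)=w\big(1-\sqrt{1-\tau^2}\big),\qquad w=\{u/(\tau\mu'^{1/\gamma})\}^\kappa .$$
Adding a sufficiently small centred uniform noise puts both laws in $\mathcal P$ and does not increase $D_s$. Proposition 4.1 thus applies with $t=0$.

For the median, put $\delta=c(b-a)$ and consider the cells $[0,a]$, $(a,b]$, $(b,1]$. On these cells, a law with median at most $a$ is stochastically smaller than $(\frac12,\delta,\frac12-\delta)$. A law with median at least $b$ is stochastically larger than $(\frac12-\delta,\delta,\frac12)$. Both vectors are realized in $\mathcal P$ by densities constant on the cells, because $a,b\in T(\mathcal P)$ forces $cb\le1/2$ and $c(1-a)\le1/2$.

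Their likelihood ratio is monotone, so the last argument in Lemma A.1 shows that $H_s(a,b)$ is the divergence between them. Thus (A3)(iii) holds, and $\sup_sH_s=H_{1/2}=(1-\sqrt{1-2\delta})^2/2\sim2c^2u^2$ for $b-a=2u$. $\square$

**Verification of Example 2.2.** The observed model is convex and dominated, and both functionals have the form $E\varphi(Y)$. The point (2.2) is mean-preserving with variance at most $1/(4\bar G(y_0))$. For the mean, $1-\Delta(1-Y)/\bar G(Y)$ is mean-preserving with variance at most $\sup_y(1-y)^2/\bar G(y)$.

For lower bounds, take laws $(1\pm\lambda w)F$ for $Y$, where $E_F\varphi=1/2$, $|w|\le1$, $E_Fw=0$ and $w=0$ on $[0,y)$. The observed ratio is $\tau=\lambda E_F[w(Y)|Z]$, which vanishes when $Y\wedge C<y$. By (4.1),
$$V\ge(E_Fw\varphi)^2/\bar G(y).$$

For the survival probability, let $F$ be uniform on $[y_0-\delta,y_0+\delta]$ and $w=\operatorname{sign}(\cdot-y_0)$. Letting $\delta\to0$ gives $V=1/(4\bar G(y_0))$.

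For the mean, let $F_1,F_2$ be uniform on $[y,y+\delta]$ and $[1-\delta,1]$, and let $F_3$ have a density and mean $(1-y)/2$. Take $F=(F_1+F_2+2F_3)/4$ and $wF=(F_2-F_1)/4$. Letting $\delta\to0$ gives $V\ge(1-y)^2/(16\bar G(y))$. Theorem 4.2 yields both statements. $\square$

**Verification of Examples 2.3 and 2.4.** With missing responses, the observed laws are $\pi P+(1-\pi)\delta_*$, where $\pi\ge\pi_0$ and $\delta_*$ is the point mass at "missing". This model satisfies (A2)(i), and its hulls in (1.1) are obtained by letting $P$ range over the original hulls. By Hölder's inequality, the divergence between two observed laws is at least $\pi^{1-s}\pi'^{\,s}D_s(P,Q)\ge\pi_0D_s(P,Q)$. Equality holds for $\pi=\pi'=\pi_0$.

Both families in Example 2.4 satisfy (A2)(ii), so $H_s(a,b)=D_s(P_a,P_b)$ by Lemma A.1. For $a<b$ this equals $1-\exp\{-s(1-s)(b-a)^2/(2\sigma^2)\}$ in the Gaussian case and $1-\exp\{-(1-s)(b-a)\}$ in the exponential case. Thus (A3)(iii) holds. Proposition 4.1 handles the first case. In the second, (1.2) gives
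$$\mathcal I(r)\sim2rh^d\inf_{g\in\mathcal G}\sup_s\Big\{(1-s)\int g_++s\int g_-\Big\},$$
and the result follows from (1.3). $\square$
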